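# Location and Number of the Spurious Minima of Reshaped Wirtinger Flow for Real Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-batch Reshaped Wirtinger Flow (RWF) for recovering a unit vector $x\in\mathbb R^n$ from $m$ real Gaussian magnitude measurements. Let $n\to\infty$ and $m/(n\log n)\to\infty$, with no upper restriction on $m$. We prove that, with probability tending to one, the RWF loss has $(m/n)^{(1/2+o(1))n}$ spurious strict local minimizers. This many occur near any one prescribed correlation with $x$ between $0$ and $c\sqrt{n/m}$. Conversely, RWF converges linearly from every point of norm at most $2$ whose correlation exceeds $C\sqrt{n/m}$.

Li, Peng, Xia and Huang showed that resampled RWF succeeds with $n\,\mathrm{polylog}\,n$ samples from an independent, nearly unit-norm start satisfying $|\langle z_0,x\rangle|\ge 1/(2\sqrt{n\log n})$. In the above range of $m$, we show that order $n^2\log n$ samples are necessary and sufficient for full-batch RWF to succeed from all points of norm at most $2$ satisfying this inequality.

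## 1. Introduction

### 1.1. Background and motivation

In real phase retrieval one observes
$$y_i=|\langle a_i,x\rangle|,\qquad i=1,\dots,m,$$
and seeks $x\in\mathbb R^n$ up to sign. Throughout, $x$ is a fixed unit vector and the $a_i$ are independent $\mathcal N(0,I_n)$ vectors. The RWF method of Zhang and Liang [2] minimizes the amplitude loss $f$ along the direction $\nabla f$, where
$$f(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^\top z|-y_i\big)^2,\qquad \nabla f(z)=\frac1m\sum_{i=1}^m\big(a_i^\top z-y_i\sigma(a_i^\top z)\big)a_i. \tag{1}$$
Here $\sigma$ is the sign function, with $\sigma(0)=0$.

Li, Peng, Xia and Huang [1] analyzed RWF from a random start. They split the data into about $\log n$ blocks of size $\tilde m\gtrsim n\log n\log^3\tilde m$. During the first phase of their analysis the iterates lie in
$$\mathcal R=\Big\{z:\ \|z\|\le2,\ \ |\langle z,x\rangle|\ge \frac1{2\sqrt{n\log n}}\Big\}.$$
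Their key estimate [1, Lemma 3.1] concerns the angle $\omega$ between the iterate and the hyperplane $x^\perp$. Away from the line through $x$, a step with size $\mu$ on a fresh block multiplies $\tan\omega$ by at least $1+\mu/4$.

That estimate needs the iterate to be independent of the block, and [1] lists resampling among the limitations of the analysis. Two standard approaches could remove it. One is to prove progress uniformly over $\mathcal R$, as is done near $x$ in [2]. The other is to show that $f$ has no spurious local minimizers. This paper determines how far either approach can go.

### 1.2. Our contributions

The following statements hold with probability tending to one when $n\to\infty$ and $m/(n\log n)\to\infty$. This range contains all the sample sizes allowed in [1].

- **Location.** The largest correlation between a spurious local minimizer and $x$ has exact order $\sqrt{n/m}$. Above this level, RWF succeeds from every start of norm at most $2$.
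- **Number.** There are $(m/n)^{(1/2+o(1))n}$ spurious local minimizers, so additional measurements never remove them.
- **Sample complexity.** Full-batch RWF succeeds from all of $\mathcal R$ if and only if $m\gtrsim n^2\log n$.

The proof uses a weighted count of approximate critical points. We compute the correlation of this count between two correlated Gaussian matrices, and the limit is analytic in the correlation parameter. We then show that such analyticity upgrades the second moment method from constant probability to probability tending to one.

### 1.3. Related work

With nearly linear sample size, spurious minimizers are absent for the quartic loss [3] and for a smoothed amplitude loss [4]. McRae [5] obtains landscape guarantees for the unsmoothed amplitude loss after overparametrization. As recorded in [6], that work leaves open whether the original loss has spurious local minimizers. We answer this question for real Gaussian data in the range above.

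Two works are closest to ours. Wang, Díaz and Jiang [6] study a different objective, the $\ell_1$ intensity loss, in fixed dimension $n\ge4$ as $m\to\infty$. By Kac–Rice and second moment calculations, they obtain $\Omega(m^{n/2-1})$ spurious minimizers in expectation, and existence with limiting probability at least $0.136$. Their minimizers have correlation $O(m^{-1/2})$ with $x$. For the loss (1), we treat growing dimension, obtain probability tending to one, and reach the extreme correlation, which is larger by a factor of order $\sqrt n$.

Waldspurger [7] proves that complex alternating projections succeed from every start of correlation at least $n^{-1/2}$ when $m\gtrsim n^2$. She gives numerical evidence that $n^2$ is necessary. Theorem 2.1 proves the real analogue of this necessity in our range of $m$. Theorem 2.2(a) is the RWF counterpart of her positive result and is included to establish sharpness.

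Expected numbers of critical points of smooth losses are studied in [8], and second moments for spherical spin glasses in [9]. Two ideas in our proof come from elsewhere. Choosing weights whose pair correlation has no linear term is due to Achlioptas and Peres [10]. Restricting a Gaussian functional to a random circle and counting zeros was used for polynomials by Kane [11].

### 1.4. Notations

The matrix $A$ has rows $a_i^\top$, and $A_{\mathcal I}$ is its restriction to the rows in $\mathcal I$. We write $A^\dagger$ for the pseudoinverse, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. Set
$$\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|,\qquad \omega(z)=\arcsin\frac{|\langle z,x\rangle|}{\|z\|}.$$
The *correlation* of $z$ with $x$ is $\sin\omega(z)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.5. Organization

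Section 2 states the results, and Section 3 derives them from six lemmas. Section 4 discusses their scope. Section 5 collects preliminary tools, and Sections 6–8 prove the lemmas.

## 2. Algorithm and main results

> **Algorithm 1 (full-batch RWF).** Given the data, a start $z_0$ and a step size $\mu\in(0,1]$, iterate $z_{k+1}=z_k-\mu\nabla f(z_k)$.

Call a local minimizer of $f$ other than $\pm x$ a *trap*. For $m\ge n$, almost surely $A$ has full column rank and every $y_i$ is positive. If $a_i^\top z=0$, then $f(z+sa_i)+f(z-sa_i)<2f(z)$ for small $s\ne0$, so $z$ is not a local minimizer. Elsewhere $f$ is locally quadratic with Hessian $A^\top A/m$. Hence the local minimizers are exactly the points satisfying
$$a_i^\top z\ne0\ \text{ for all } i,\qquad z=A^\dagger\big(y\odot\sigma(Az)\big), \tag{2}$$
and all of them are strict.

Near such a point, Algorithm 1 is affine with linear part $I-\mu A^\top A/m$. On the event
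$$\mathcal E=\{\|A^\top A/m-I\|\le1/2\},$$
every trap therefore attracts an open ball of starts, for every $\mu\in(0,1]$.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Let $n\to\infty$ and $m/(n\log n)\to\infty$. Let $\alpha=\alpha(n)$ be deterministic, with $0\le\alpha\le c_0\sqrt{n/m}$. With probability tending to one, there are at least $(m/n)^{(1/2-o(1))n}$ traps $z$ satisfying*
$$|\tan\omega(z)-\alpha|\le m^{-2},\qquad \|z\|=\frac2\pi+o(1).$$

The next theorem shows that both the order $\sqrt{n/m}$ and the exponent $1/2$ are optimal.

**Theorem 2.2.** *There is an absolute constant $C_0$ such that, for $n\ge2$ and $m\ge C_0n$, the following hold with probability at least $1-C_0e^{-n}$.*

*(a) For every $\mu\in(0,1]$ and every $z_0$ with $0<\|z_0\|\le2$ and $\omega(z_0)\ge C_0\sqrt{n/m}$, there is $T\le C_0\mu^{-1}\log(m/n)$ such that*
$$\operatorname{dist}(z_k,x)\le(1-\mu/2)^{k-T}\qquad\text{for all }k\ge T.$$

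*(b) Every trap has $\omega(z)<C_0\sqrt{n/m}$, and there are at most $(C_0m/n)^{n/2}$ traps.*

**Corollary 2.3.** *Let $n\to\infty$ and $m/(n\log n)\to\infty$. With probability tending to one, the following hold for all $\mu\in(0,1]$.*

*(a) If $m\ge16C_0^2\,n^2\log n$, Algorithm 1 converges to $\pm x$ from every point of $\mathcal R$.*

*(b) If $m\le c_0^2\,n^2\log n$, it converges to a trap from a nonempty open subset of $\mathcal R$.*

**Remark 2.1.** Apply part (b) to a single block. It shows that the angle estimate of [1, Lemma 3.1] cannot hold uniformly in the iterate when $n\log n\ll\tilde m\le c_0^2n^2\log n$. Independence therefore saves a factor of $n$, up to logarithms, in that estimate.

**Remark 2.2.** By (2), traps are also attracting fixed points of real alternating projections, $z\mapsto A^\dagger(y\odot\sigma(Az))$. Theorem 2.1 gives such points with correlation above $n^{-1/2}$ whenever $n\log n\ll m\le cn^2$.

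## 3. Proof of main result

By rotational invariance, take $x=e_1$. Changing the sign of a row does not change $f$. We may thus write $A=[\,y\ \ B\,]$, where $B$ is an $m\times(n-1)$ standard Gaussian matrix independent of $y$.

For Theorem 2.1, put
$$\varepsilon=\frac{n\log m}{m},\qquad \tau=m^{-3}.$$
Considering the cases $m\le n^2$ and $m>n^2$ separately shows that
$$\varepsilon\to0,\qquad \log m=o\big(n\log(1/\varepsilon)\big). \tag{3}$$

Let $Y$ be the absolute value of a standard normal variable. Call $y$ *regular* if:

- $0<y_i\le2\sqrt{\log m}$ for all $i$;
- at least $m/4$ of the $y_i$ lie in $[1,2]$;
- $|m^{-1}\sum_i y_i^k-\mathbb EY^k|\le\sqrt\varepsilon$ for $k=1,\dots,6$.

Since $\mathbb P(1\le Y\le2)>0.27$, a union bound and Chebyshev's inequality show that $y$ is regular with probability tending to one. In Lemmas 3.1, 3.2 and 3.4, we fix an arbitrary sequence of regular vectors $y$ and take $n$ large.

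Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^{n-1}$. We look for traps near the points $z_w=r(\alpha,w)$, where $w$ lies on this sphere and $r$ is chosen below. Define
$$\psi_i(b)=y_i\sigma(b+\alpha y_i)-r(b+\alpha y_i),\qquad \psi_w=\big(\psi_i((Bw)_i)\big)_{i\le m}.$$
Then $A^\top\psi_w=-m\nabla f(z_w)$.

When $\alpha>0$, the gradient at a typical $z_w$ pushes the iterate toward $x$. We cancel this drift by reweighting. Let
$$\varphi(b)=\sigma(b)\,\sigma(b_0-|b|),\qquad b_0=\sqrt{2\log2}.$$
This function is odd and has modulus one almost everywhere. The choice of $b_0$ gives $\mathbb E[b\varphi(b)]=0$ for $b\sim\mathcal N(0,1)$.

**Lemma 3.1.** *If $c_0$ is small enough, there are numbers $r,\theta_1,\dots,\theta_m$ such that $h_i=1+\theta_i\varphi$ satisfies, for $b\sim\mathcal N(0,1)$,*
$$\mathbb E[h_i(b)\psi_i(b)]=0\ \text{ for all } i,\qquad \sum_i\mathbb E[b\,h_i(b)\psi_i(b)]=0. \tag{4}$$
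*Moreover,*
$$r=\frac2\pi+O(\sqrt\varepsilon),\qquad \max_i(|\theta_i|+\alpha y_i)=O(\sqrt\varepsilon),\qquad \sum_i\theta_i^2\le\frac n{32}. \tag{5}$$

*Proof.* See Section 6. ∎

Let $k_\tau$ denote the density of $\mathcal N(0,\tau^2I)$ in the dimension of its argument. Set
$$H_w=\prod_i h_i((Bw)_i),\qquad S_w=\|\psi_w\|^2+\tau^2,$$
and define the weighted count $M$ by
$$\Lambda_w(B)=\mathbf 1_{\{\|\psi_w\|^2\le m\}}\,H_w\,m^{3/2}(2\pi S_w)^{(n-3)/2}k_\tau(A^\top\psi_w),\qquad M(B)=\int\Lambda_w(B)\,d\nu(w).$$
Write $B_\rho=\rho B+\sqrt{1-\rho^2}\,\tilde B$, where $\tilde B$ is an independent copy of $B$.

**Lemma 3.2.** *Let $\gamma=2/(\pi+2)$. There is an absolute constant $p_0>0$ such that, for each fixed $\rho\in[-1,1]$,*
$$\mathbb E[M(B)M(B_\rho)]\longrightarrow\frac{p_0}{1-\gamma^2\rho^4}.$$

*Proof.* See Section 6. ∎

The usual second moment method uses only $\rho=0$ and $\rho=1$. The following general statement uses the intermediate values as well.

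**Lemma 3.3.** *Let $M_n\ge0$ be square-integrable functions of standard Gaussian vectors $B$ of arbitrary finite dimensions. Suppose that $\mathbb E[M_n(B)M_n(B_\rho)]\to L(\rho)$ for every $\rho\in[-1,1]$. Assume that $L(0)>0$ and that $t\mapsto L(\cos t)$ is real analytic on $\mathbb R$. Then $\mathbb P(M_n\le\eta_n)\to0$ for every sequence $\eta_n\to0$.*

**Lemma 3.4.** *Let $N$ be the number of traps within distance $2\tau$ of $\{z_w:\|w\|=1\}$. There is a random variable $M_{\rm bad}\ge0$ with $\mathbb EM_{\rm bad}\le Cm^{-1/2}$ such that, on $\mathcal E$,*
$$M\le M_{\rm bad}+N\,C^nm^{19}(n/m)^{n/2}.$$

*Proofs.* See Section 7. ∎

**Proof of Theorem 2.1.** Since $\gamma<1$, Lemma 3.3 applies to $M$. Together with Markov's inequality, it gives $M>2m^{-1/4}$ and $M_{\rm bad}\le m^{-1/4}$ with conditional probability tending to one. This holds along every sequence of regular $y$, and hence uniformly over regular $y$. Also $\mathbb P(\mathcal E)\to1$ by Lemma 5.1.

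Lemma 3.4 and (3) now give, with probability tending to one,
$$N\ge C^{-n}m^{-20}(m/n)^{n/2}=(m/n)^{(1/2-o(1))n}.$$
Each of these traps has $\tan\omega(z)=\alpha+O(\tau)$ and $\|z\|=r\sqrt{1+\alpha^2}+O(\tau)$. ∎

For the converse, put $\Phi(z)=m^{-1}\sum_i y_i\sigma(a_i^\top z)a_i$. In the next two lemmas, probabilities and expectations are over all of $A$.

**Lemma 3.5.** *There is an absolute $c_1\in(0,1)$ such that, for $m\ge Cn$, the following hold with probability at least $1-Ce^{-n}$:*
$$\|A^\top A/m-I\|+\sup_{z\ne0}\|\Phi(z)-\mathbb E\Phi(z)\|\le C\sqrt{n/m}, \tag{6}$$
$$\|\nabla f(x+d)-d\|\le\|d\|/2\qquad\text{whenever }\|d\|\le c_1. \tag{7}$$

**Lemma 3.6.** *For $n\ge2$ and $m\ge2n$, the expected number of traps with $\|Az\|^2\le\|y\|^2/2$ is at most $2m(Cm/n)^{(n-2)/2}$.*

*Proofs.* See Section 8. ∎

**Proof of Theorem 2.2.** Work on the event of Lemma 3.5. Consider $0<\|z\|\le2$, and assume by symmetry that $\langle z,x\rangle\ge0$. Put $\omega=\omega(z)$. By (6), the next iterate satisfies
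$$\|z^+-\bar z\|\le\mu\eta,\qquad \bar z=(1-\mu)z+\mu\,\mathbb E\Phi(z),\qquad \eta=C\sqrt{n/m}.$$
We may assume that $\eta$ is small. Cauchy–Schwarz gives $\|\mathbb E\Phi(z)\|\le1$, so $\|\bar z\|\le2$ and $\|z^+\|\le2$.

By Lemma 5.3, $\bar z$ is a nonnegative combination of $z$ and $x$, with
$$\|\bar z\|\ge\frac{2\mu}\pi(\cos\omega+\omega\sin\omega)\ge\frac{2\mu}\pi,\qquad \sin(\omega(\bar z)-\omega)=\frac{2\mu\,\omega\cos\omega}{\pi\|\bar z\|}.$$
The angle between $z^+$ and $\bar z$ is at most $\pi\mu\eta/(2\|\bar z\|)$. Hence the signed angle $\omega^+$ between $z^+$ and $x^\perp$ obeys
$$\omega^+\ge\omega+\frac\mu{\|\bar z\|}\Big(\frac2\pi\omega\cos\omega-\frac\pi2\eta\Big).$$
In particular, $\omega^+\ge\omega-3\eta$ always. Put $s=\min(\omega,\pi/2-\omega)$. Since $\omega\cos\omega\ge s/2$, we also have $\omega^+\ge\omega+\mu s/(4\pi)$ whenever $s\ge10\eta$.

Starting from $\omega\ge10\eta$, the iterates therefore reach $\omega\ge\pi/2-13\eta$ in $O(\mu^{-1}\log(1/\eta))$ steps and remain there. In that region $\|\mathbb E\Phi(z)-x\|\le17\eta$, so
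$$\|z^+-x\|\le(1-\mu)\|z-x\|+18\mu\eta.$$
After $O(1/\mu)$ further steps the error is at most $c_1$. From then on, (7) contracts it by a factor $1-\mu/2$ per step. This proves (a).

By (2), a trap has $\|Az\|\le\|y\|$, and thus $0<\|z\|\le2$. It is a fixed point, so the preceding argument forces $\omega(z)<10\eta$. The fixed point equation then gives $\|z\|=2/\pi+O(\eta)$. Since $4/\pi^2<1/2$, it follows that $\|Az\|^2\le\|y\|^2/2$. Lemma 3.6 and Markov's inequality prove (b). ∎

**Proof of Corollary 2.3.** On $\mathcal R$ we have $\omega(z)\ge1/(4\sqrt{n\log n})$, so Theorem 2.2 gives (a). For (b), apply Theorem 2.1 with $\alpha=1/\sqrt{n\log n}$. The resulting traps satisfy $|\langle z,x\rangle|=(2/\pi+o(1))\alpha>\alpha/2$. They lie in the interior of $\mathcal R$ and are attracting on $\mathcal E$. ∎

## 4. Conclusion and discussion

For real Gaussian data with $n\to\infty$ and $m\gg n\log n$, the traps of RWF occupy a band around $x^\perp$ whose width has exact order $\sqrt{n/m}$. In this range the landscape is never free of traps, and a guarantee uniform over $\mathcal R$ costs order $n^2\log n$ samples.

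The results have three limitations.

1. Theorem 2.1 does not cover $m=O(n\log n)$ or complex measurements.
2. The traps have norm close to $2/\pi$. They lie in the region used by the induction in [1], but outside its initial shell $\|z_0\|\approx1$. We do not construct periodic orbits of the cyclic block algorithm.
3. Since the basins are open, a Gaussian start fails with positive probability given typical data. That probability may be very small, so our results are compatible with high-probability success from an independent start.

## 5. Preliminaries

**Lemma 5.1** ([12, Section 7.3]). *For a $k\times n$ standard Gaussian matrix, the largest singular value exceeds $\sqrt k+\sqrt n+t$ with probability at most $2e^{-ct^2}$. If $k\ge n$, the same bound holds for the event that the smallest singular value is below $\sqrt k-\sqrt n-t$.*

**Lemma 5.2** (Bernstein's inequality, [13, Theorem 2.10]). *Let $\xi_1,\dots,\xi_m$ be independent, with $\mathbb E|\xi_i|^k\le k!\,vK^{k-2}$ for all integers $k\ge2$. With probability at least $1-2e^{-t}$,*
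$$\Big|\frac1m\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le C\Big(\sqrt{vt/m}+Kt/m\Big).$$

**Lemma 5.3** ([1, Lemma 6.1]). *If $z\ne0$, $\langle z,x\rangle\ge0$ and $\omega=\omega(z)$, then*
$$\mathbb E\Phi(z)=\frac2\pi\Big(\omega x+\cos\omega\,\frac z{\|z\|}\Big).$$

Let $b,b'$ be jointly Gaussian standard normals with correlation $s$. Write $F_k$ for the coefficients of $F$ in the orthonormal Hermite basis $(\mathsf H_k)$, and $\|F\|_2$ for its Gaussian $L^2$ norm. Mehler's formula states that
$$\mathbb E[F(b)\tilde F(b')]=\sum_{k\ge0}F_k\tilde F_k\,s^k. \tag{8}$$

**Lemma 5.4.** *We have $|\mathbb E[F(b)\varphi(b')]|\le|s|^3\|F\|_2$. Suppose also that $(b,b',g)$ is jointly Gaussian, that $g$ is standard normal and independent of $b$, and that $|s|\le1/2$. Then*
$$|\mathbb E[gF(b)\varphi(b')]|\le2s^2\|F\|_2.$$

*Proof.* Since $\varphi_0=\varphi_1=\varphi_2=0$ and $\|\varphi\|_2=1$, the first claim follows from (8). Integration by parts in $g$ gives
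$$\mathbb E[gF(b)\mathsf H_k(b')]=\operatorname{Cov}(g,b')\sqrt k\,F_{k-1}s^{k-1}.$$
Multiply by $\varphi_k$, sum over $k\ge3$, and apply Cauchy–Schwarz. ∎

For a polynomial $P$, let $[P]$ be the Euclidean norm of its nonconstant coefficients.

**Lemma 5.5.** *If $U$ is uniform on $[-1,1]^4$ and $P$ is real of degree at most two, then*
$$|\mathbb Ee^{\mathrm iP(U)}|\le1-c\min([P]^2,1).$$

*Proof.* Assume $[P]>0$. By equivalence of norms, there are a coordinate $j$ and a subcube of constant side on which $c[P]\le|\partial_jP|\le C[P]$.

Fix a phase $\phi$ and put $\lambda=c'\min([P],1)$. Along a segment crossing the subcube in direction $j$, the polynomial is monotone. Its range meets at most $C(1+[P])$ of the intervals $\phi+2\pi k+[-\lambda,\lambda]$, $k\in\mathbb Z$. Each such interval has preimage of length at most $C\lambda/[P]$.

For small absolute $c'$, these preimages cover at most half of the segment. Hence $\mathbb E\cos(P(U)-\phi)\le1-c\lambda^2$ for every $\phi$. ∎

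## 6. Proof of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Regularity gives $\alpha(1+y_i)=O(\sqrt\varepsilon)$ uniformly in $i$. For $r\in[0,1]$, set
$$\theta_i=\frac{\alpha r-\mathbb E\sigma(b+\alpha y_i)}{\mathbb E[\varphi(b)\sigma(b+\alpha y_i)]}.$$
The denominator tends uniformly to $2\mathbb P(|b|\le b_0)-1>0$. Thus $|\theta_i|\le C\alpha(1+y_i)$, and $\sum_i\theta_i^2\le Cc_0^2n\le n/32$.

Since $\mathbb Eh_i=\mathbb E[b^2h_i]=1$ and $\mathbb E[bh_i]=0$, the first identity in (4) holds. The second is equivalent to
$$r=\frac1m\sum_i y_i\,\mathbb E[b\,h_i(b)\sigma(b+\alpha y_i)].$$
The right side is continuous in $r$ and equals $2/\pi+O(\sqrt\varepsilon)$ on $[0,1]$. The intermediate value theorem supplies a solution. ∎

**Proof of Lemma 3.2.** Since $\Lambda_w(-B)=\Lambda_{-w}(B)$, the function $M$ is even. We may therefore assume $\rho\in[0,1]$.

Fix $w,w'$ with $q=\langle w,w'\rangle\in(-1,1)$, and let $\delta=\sqrt{1-q^2}$. By rotational invariance, $J(q)=\mathbb E[\Lambda_w(B)\Lambda_{w'}(B_\rho)]$ depends on the pair only through $q$. Hence
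$$\mathbb E[M(B)M(B_\rho)]=\kappa_n\int_{-1}^1J(q)\,\delta^{n-4}\,dq,\qquad \kappa_n\sim\sqrt{n/(2\pi)}. \tag{9}$$

*Reduction to six dimensions.* Write $w'=qw+\delta t$ with $t$ a unit vector orthogonal to $w$, and put $t'=\delta w-qt$. Define
$$b=Bw,\qquad g=Bt,\qquad b'=B_\rho w',\qquad g'=B_\rho t'.$$
In terms of independent standard Gaussian vectors $G_i=(b_i,g_i,\tilde b_i,\tilde g_i)\in\mathbb R^4$,
$$b_i'=\rho(qb_i+\delta g_i)+\sqrt{1-\rho^2}\,\tilde b_i,\qquad g_i'=\rho(\delta b_i-qg_i)+\sqrt{1-\rho^2}\,\tilde g_i.$$
Abbreviate $\psi=\psi_w$ and $S=S_w$. Put $u=r(b+\alpha y)$ and $v=y\odot\sigma(u)$, so that $\psi=v-u$. Primes denote the same objects for $(w',B_\rho)$. Set
$$X_i=\big(\psi_i(b_i)(y_i,b_i,g_i),\ \psi_i(b_i')(y_i,b_i',g_i')\big)\in\mathbb R^6,\qquad \mathcal K=m^3k_\tau\Big(\sum_iX_i\Big),$$
$$R=\frac{\langle\psi,\psi'\rangle}{\sqrt{SS'}},\qquad W=(1-\rho^2R^2)^{-(n-3)/2}.$$
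Note that $\mathcal K\le m^{21}$.

Take an orthonormal basis of $\{w,t\}^\perp$, which has $n-3$ elements. Given the $G_i$, each basis vector $e$ yields an independent centered Gaussian pair $(\langle Be,\psi\rangle,\langle B_\rho e,\psi'\rangle)$. The expectation of $k_\tau$ at this pair is $(2\pi)^{-1}(SS'-\rho^2\langle\psi,\psi'\rangle^2)^{-1/2}$. Consequently,
$$J(q)=Z\,\tilde{\mathbb E}\big[\mathbf 1_{\{\|\psi\|^2,\|\psi'\|^2\le m\}}\,W\mathcal K\big]. \tag{10}$$
Here $Z=\prod_iZ_i$ with $Z_i=\mathbb E[h_i(b_i)h_i(b_i')]$. Under $\tilde{\mathbb P}$ the $G_i$ are independent, with densities $h_i(b_i)h_i(b_i')/Z_i=1+O(\sqrt\varepsilon)$ relative to the standard Gaussian law. Lemma 5.4 and (5) give
$$|Z_i-1|\le\theta_i^2|q|^3,\qquad Z\le e^{nq^2/32},\qquad Z\to1\ \text{ if } q=O(n^{-1/2}). \tag{11}$$

*Concentration.* Let $F=[\,y\ b\ g\ v\,]$ and $\mathcal I=\{i:\sigma(u_i)\ne\sigma(qu_i')\}$. Consider the quantities
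$$\langle\psi,\psi'\rangle,\quad \|\psi\|^2,\quad \|\psi'\|^2,\quad \|F_{\mathcal I}\|_{\rm Frob}^2,\quad\text{and the entries of }F^\top F.$$
Let $m\zeta$ be their largest absolute deviation from their $\tilde{\mathbb P}$-means.

Each quantity is a sum of independent terms bounded by $C(y_i^2+\|G_i\|^2)$. Split each term into a part bounded by $Cy_i^2$ and a part bounded by $C\|G_i\|^2$. Hoeffding's inequality, with $\sum_i y_i^4\le Cm$, and Lemma 5.2 give
$$\tilde{\mathbb P}(\zeta>s)\le Ce^{-cms^2},\qquad 0\le s\le1. \tag{12}$$

We need three facts, proved at the end of this section. Set
$$v_0=1-\frac4{\pi^2},\qquad Q(s)=\frac1{v_0}\Big(\frac2\pi\arcsin s-\frac4{\pi^2}s\Big),\qquad \delta_1=\varepsilon^{1/10}.$$

**Fact 1.** *On $\{\zeta\le\varepsilon^{1/4}\}$, uniformly in $q$, we have $\|\psi\|^2,\|\psi'\|^2\in[m/2,m]$ and*
$$R=Q(\rho q)+O(\varepsilon^{1/4}|q|+\zeta).$$
*Also $Q'(0)=\gamma$, $|Q(s)|\le|s|$, and $1-Q(s)^2\ge\sqrt{1-s^2}$.*

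**Fact 2.** *If $\delta\ge\delta_1$ and $y_i\in[1,2]$, then*
$$|\tilde{\mathbb E}e^{\mathrm i\langle\xi,X_i\rangle}|\le\exp\big(-c\delta^{10}\min(\|\xi\|^2,1)\big),\qquad \xi\in\mathbb R^6. \tag{13}$$
*For $\delta\ge\delta_1$ we have $\tilde{\mathbb E}\mathcal K\le C\delta^{-30}$. If $\sqrt n\,q$ is fixed, then $\tilde{\mathbb E}\mathcal K\to p_0(1-\gamma^2\rho^4)^{-1/2}$ for an absolute $p_0>0$.*

**Fact 3.** *If $\delta\le\delta_1$ and $\zeta\le\varepsilon^{1/4}$, then $\delta^{n-3}W\mathcal K\le m^{21}(C\varepsilon^{1/20})^{(n-3)/2}$ for large $n$.*

*Atypical samples.* When the indicator in (10) is one, $1-R^2\ge\tau^2/S$, and so $W\le m^{4n}$. By (11) and (12), the event $\zeta>\varepsilon^{1/4}$ contributes to $J(q)$ at most
$$m^{Cn}\exp\big(-c\,\varepsilon^{-1/2}n\log m\big)=o(1),$$
uniformly in $q$. By Fact 1, we may thus replace $J$ in (9) by
$$J_0(q)=Z\,\tilde{\mathbb E}[W\mathcal K;\ \zeta\le\varepsilon^{1/4}].$$

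*Nearly parallel pairs.* By Fact 3 and $\int_{-1}^1\delta^{-1}dq=\pi$, the range $\delta\le\delta_1$ contributes at most
$$C\sqrt n\,e^{n/32}m^{21}(C\varepsilon^{1/20})^{(n-3)/2}.$$
This tends to zero by (3).

*The remaining pairs.* Suppose $\delta\ge\delta_1$ and $\zeta\le\varepsilon^{1/4}$. Fact 1 gives
$$1-\rho^2R^2\ge\delta-C(\varepsilon^{1/4}q^2+\varepsilon^{-1/4}\zeta^2).$$
Put $\zeta_0=\varepsilon^{1/4}/\sqrt n$. Since $\varepsilon^{1/4}/\delta\to0$ uniformly, for large $n$ we have
$$W\le\delta^{-n/2}\exp\big(nq^2/32+\zeta^2/\zeta_0^2\big). \tag{14}$$
Now $m\zeta_0^2=\varepsilon^{-1/2}\log m$. Splitting according to the integer part of $\zeta^2/\zeta_0^2$ and using (12), we obtain
$$m^{21}\,\tilde{\mathbb E}\big[e^{\zeta^2/\zeta_0^2};\ \zeta_0<\zeta\le\varepsilon^{1/4}\big]+m^{21}\,\tilde{\mathbb P}(\zeta>\zeta_0)\to0 \tag{15}$$
uniformly in $q$. Combining (11), (14), (15), Fact 2 and $\delta\le e^{-q^2/2}$ gives
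$$J_0(q)\,\delta^{n-4}\le Ce^{nq^2/16}\delta^{n/2-34}\le Ce^{-nq^2/8}. \tag{16}$$

Finally, let $q=\chi/\sqrt n$ with $\chi$ fixed. On $\{\zeta\le\zeta_0\}$, Fact 1 gives $\sqrt nR\to\gamma\rho\chi$ uniformly, and hence $W\to e^{\gamma^2\rho^4\chi^2/2}$. The complementary event is negligible by (14) and (15). Thus (11) and Fact 2 give
$$J_0(\chi/\sqrt n)\to p_0(1-\gamma^2\rho^4)^{-1/2}e^{\gamma^2\rho^4\chi^2/2}.$$
By (16) and dominated convergence, (9) tends to
$$\frac{p_0}{\sqrt{1-\gamma^2\rho^4}}\int_{\mathbb R}e^{-(1-\gamma^2\rho^4)\chi^2/2}\frac{d\chi}{\sqrt{2\pi}}=\frac{p_0}{1-\gamma^2\rho^4}.\qquad∎$$

### 6.1. Proof of Fact 1

Let $\psi_i^\circ(b)=y_i\sigma(b)-\frac2\pi b$. By (5) and $\|\sigma(\cdot+a)-\sigma\|_2\le C\sqrt{|a|}$,
$$\|\psi_i-\psi_i^\circ\|_2+\|h_i\psi_i-\psi_i^\circ\|_2\le C(1+y_i)\varepsilon^{1/4}.$$
Both $h_i\psi_i$ and $\psi_i^\circ$ have mean zero, the former by (4). Therefore (8) and (11) give
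$$\tilde{\mathbb E}[\psi_i(b_i)\psi_i(b_i')]=\mathbb E[\psi_i^\circ(b_i)\psi_i^\circ(b_i')]+O\big((1+y_i)^2\varepsilon^{1/4}|q|\big).$$
With $s=\rho q$, the main term equals
$$\frac2\pi y_i^2\arcsin s-\frac4\pi\sqrt{\frac2\pi}\,y_is+\frac4{\pi^2}s.$$
Averaging over $i$ and using regularity, we get
$$m^{-1}\tilde{\mathbb E}\langle\psi,\psi'\rangle=v_0Q(\rho q)+O(\varepsilon^{1/4}|q|).$$
Likewise, the means of $\|\psi\|^2/m$ and $\|\psi'\|^2/m$ are $v_0+O(\varepsilon^{1/4})$, and $1/2<v_0<1$.

For $0\le s\le1$, put $j=\frac2\pi\arcsin s$. Then $\frac2\pi s\le j\le s$, so $0\le Q(s)\le j\le s$. The product formula for the cosine gives $1-j^2\ge\cos(\pi j/2)=\sqrt{1-s^2}$. The function $Q$ is odd, and differentiation gives $Q'(0)=\gamma$. The estimate for $R$ now follows from the definition of $\zeta$. ∎

### 6.2. Proof of Fact 2

*Characteristic function.* Fix a row with $y_i\in[1,2]$ and drop its index. The hyperplanes $b=-\alpha y$ and $b'=-\alpha y$ divide $\mathbb R^4$ into four wedges. The sine of the angle between them is at least $\delta$, and they meet within distance $4\alpha/\delta\le1$ of the origin. Each wedge therefore contains an axis-parallel cube of side $c\delta$ within distance $3$ of the origin.

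On the wedge with signs $(s,s')$, the phase $\langle\xi,X\rangle$ is the polynomial
$$P_{s,s'}=\big(ys-r(b+\alpha y)\big)\ell+\big(ys'-r(b'+\alpha y)\big)\ell',$$
where $\ell=\xi_1y+\xi_2b+\xi_3g$ and $\ell'=\xi_4y+\xi_5b'+\xi_6g'$. Let $P_*=\max_{s,s'}[P_{s,s'}]$.

We have $P_{+,s'}-P_{-,s'}=2y\ell$ and $P_{s,+}-P_{s,-}=2y\ell'$. Each of $(b,g)$ and $(b',g')$ is an orthonormal pair of linear forms, so $|\xi_2|,|\xi_3|,|\xi_5|,|\xi_6|\le CP_*$. Subtracting the terms containing these coefficients gives $[\xi_1b+\xi_4b']\le CP_*$. Hence $|\xi_1|,|\xi_4|\le CP_*/\delta$, and so $P_*\ge c\delta\|\xi\|$.

Rescale the cube in a maximizing wedge to $[-1,1]^4$. The rescaled polynomial has $[P]\ge c\delta^3\|\xi\|$. The law of $G_i$ dominates $c\delta^4$ times the uniform law on that cube. Lemma 5.5 now gives (13).

*Density bound.* Fourier inversion yields
$$\tilde{\mathbb E}\mathcal K=(2\pi)^{-6}\int_{\mathbb R^6}e^{-\tau^2\|\xi\|^2/(2m)}\prod_i\tilde{\mathbb E}e^{\mathrm i\langle\xi,X_i\rangle/\sqrt m}\,d\xi. \tag{17}$$
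At least $m/4$ factors satisfy (13). On $\|\xi\|\le\sqrt m$, the integrand is therefore bounded by $e^{-c\delta^{10}\|\xi\|^2}$. The rest of the integral is at most $Cm^{21}e^{-c\delta^{10}m}\le Cm^{21-cn}$. Thus $\tilde{\mathbb E}\mathcal K\le C\delta^{-30}$.

*Limit.* Let $\sqrt n\,q$ be fixed. Expand $h_i(b_i')=1+\theta_i\varphi(b_i')$ and apply (4), (11) and Lemma 5.4. The first three coordinates of $\tilde{\mathbb E}X_i$ are then
$$\big(0,\ \mathbb E[b\,h_i(b)\psi_i(b)],\ 0\big)+O\big((1+y_i)^2|\theta_i|q^2\big).$$
The same holds for the last three by symmetry. The second identity in (4) and Cauchy–Schwarz give
$$\Big\|\sum_i\tilde{\mathbb E}X_i\Big\|\le Cq^2\sqrt{mn}=o(\sqrt m).$$
Also $\sum_i\tilde{\mathbb E}\|X_i\|^3=O(m)$ by regularity. Lyapunov's theorem shows that $m^{-1/2}\sum_iX_i$ converges in law to $\mathcal N(0,\Sigma)$. By (5) and regularity, $\Sigma$ is the covariance of one row at $q=\alpha=\theta_i=0$ and $r=2/\pi$, averaged over $y_i\sim Y$.

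At these parameters, $(b,g')$ and $(g,b')$ are independent pairs, each with correlation $\rho$. Negating either pair preserves the law. This forces every off-diagonal entry of $\Sigma$ to vanish, except possibly $\Sigma_{25}$ and $\Sigma_{36}$. Independence of $b$ and $b'$ gives $\Sigma_{25}=0$. Moreover,
$$\Sigma_{33}=\Sigma_{66}=v_0,\qquad \Sigma_{36}=\rho^2\,\mathbb E\Big(\sqrt{\tfrac2\pi}\,Y-\tfrac2\pi\Big)^2=\gamma\rho^2v_0.$$
The entries $\Sigma_{11}=\Sigma_{44}$ and $\Sigma_{22}=\Sigma_{55}$ are positive absolute constants.

Dominated convergence in (17) shows that $\tilde{\mathbb E}\mathcal K$ tends to the density of $\mathcal N(0,\Sigma)$ at zero. This density is $p_0(1-\gamma^2\rho^4)^{-1/2}$, with $p_0=(2\pi)^{-3}(v_0\Sigma_{11}\Sigma_{22})^{-1}$. ∎

### 6.3. Proof of Fact 3

If $\rho<1$, use $W\le(1-\rho^2)^{-(n-3)/2}$ and $\delta^2\le\varepsilon^{1/5}$. Assume now that $\rho=1$, and put $\beta=\varepsilon^{1/20}$.

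On $\{\zeta\le\varepsilon^{1/4}\}$, the matrix $F^\top F/m$ converges uniformly to the Gram matrix of $(Y,b,g,Y\sigma(b))$, whose eigenvalues are $1,1,1\pm2/\pi$. Also
$$\tilde{\mathbb P}(i\in\mathcal I)\le C(\delta+\alpha y_i)\le C\beta^2.$$
Cauchy–Schwarz then gives $\tilde{\mathbb E}\|F_{\mathcal I}\|_{\rm Frob}^2\le C\beta m$. On our event, therefore,
$$cmI\preceq F^\top F\preceq CmI,\qquad \|F_{\mathcal I}\|^2\le C\beta m. \tag{18}$$

Let $F_0=[\,y\ b\ g\,]$, $s=\sigma(q)$ and $D=\|\sum_iX_i\|$. Since $(b',g')$ is an orthogonal transform of $(b,g)$,
$$D^2=\|F_0^\top\psi\|^2+\|F_0^\top\psi'\|^2.$$
The vector $\Delta=v-sv'$ is supported on $\mathcal I$, and
$$\psi-s\psi'=\Delta-F_0\lambda,\qquad \lambda=r\big(\alpha(1-s),\ 1-|q|,\ -s\delta\big)^\top. \tag{19}$$
Multiply (19) by $F_0^\top$. Using (18) and $\|\lambda\|\ge r\delta$, we obtain
$$m\delta\le C\big(\sqrt{\beta m}\,\|\Delta\|+D\big). \tag{20}$$

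By (18), the projection of $\Delta$ onto the column space of $F$ has norm at most $C\sqrt\beta\|\Delta\|$. That column space contains $\psi$. Hence (19) shows that $\psi'$ is at distance at least $\|\Delta\|/2$ from the line through $\psi$. It follows that
$$1-R^2\ge\frac{\|\psi\|^2(\|\Delta\|^2/4+\tau^2)}{SS'}\ge\frac{c(\|\Delta\|^2+\tau^2)}m.$$
Together with (20), this gives
$$\frac{\delta^2}{1-R^2}\le C\beta\Big(1+\frac{D^2}{\beta m\tau^2}\Big).$$
Since $\mathcal K\le m^{21}e^{-D^2/(2\tau^2)}$ and $n\le\beta m$,
$$\delta^{n-3}W\mathcal K\le m^{21}(C\beta)^{(n-3)/2}\exp\Big(\frac{nD^2}{2\beta m\tau^2}-\frac{D^2}{2\tau^2}\Big)\le m^{21}(C\beta)^{(n-3)/2}.\qquad∎$$

## 7. Proof of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** Give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its uniform probability measure, and define
$$U_n(t)=M_n(B\cos t+\tilde B\sin t).$$
This process is stationary. The functions $\ell_n(t)=\mathbb E[U_n(0)U_n(t)]$ are uniformly bounded and converge pointwise to $\ell(t)=L(\cos t)$. Their Fourier coefficients therefore satisfy
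$$\mathbb E|\hat U_n(j)|^2=\hat\ell_n(j)\to\hat\ell(j),\qquad \sum_j\hat\ell_n(j)=\mathbb EM_n^2\to\ell(0)=\sum_j\hat\ell(j).$$
It follows that
$$\lim_{K\to\infty}\limsup_n\sum_{|j|>K}\mathbb E|\hat U_n(j)|^2=0,$$
so the laws of $U_n$ are tight in $L^2(\mathbb T)$.

It suffices to prove the claim along any subsequence on which $U_n$ converges in law to some $U$. Fatou's lemma gives $\mathbb E|\hat U(j)|^2\le\hat\ell(j)$. These coefficients decay exponentially because $\ell$ is analytic. Hence $\sum_je^{a|j|}|\hat U(j)|^2<\infty$ almost surely for some $a>0$, and $U$ has a real analytic representative. In particular, $U$ either vanishes identically or has finitely many zeros.

For $\eta>0$, the functional
$$\Theta_\eta(U)=\int_{\mathbb T}\big(1-|U(t)|/\eta\big)_+\min\big(|U(t+\pi/2)|,1\big)\,dt$$
is bounded and continuous on $L^2(\mathbb T)$. In both alternatives above, $\Theta_\eta(U)\to0$ as $\eta\downarrow0$. On the other hand, $U_n(t)$ and $U_n(t+\pi/2)$ are independent, so
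$$\mathbb E\Theta_\eta(U_n)\ge\tfrac12\,\mathbb P(M_n\le\eta/2)\ \mathbb E\min(M_n,1).$$
The last factor stays bounded away from zero by the Paley–Zygmund inequality, since $(\mathbb EM_n)^2\to L(0)>0$ and $\mathbb EM_n^2\to L(1)$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

**Proof of Lemma 3.4.** Call $w$ *bad* if at least one of the following holds:
$$\text{(i) } H_w>e^nm^{11},\qquad \text{(ii) } \|A^\top\psi_w\|>\tau m,\qquad \text{(iii) } \min_j|a_j^\top z_w|\le m^{-2}.$$
Let $M_{\rm bad}$ be the integral of $\Lambda_w$ over the bad $w$. We bound its expectation by fixing $w$.

Use the notation of Section 6 with $\rho=q=0$, and let $X_i^-$ be the first three coordinates of $X_i$. Integrating out the directions orthogonal to $w,t$ gives
$$\mathbb E[\Lambda_w\mid b,g]\le H_w\,m^{3/2}k_\tau\Big(\sum_iX_i^-\Big). \tag{21}$$

- Since $\mathbb EH_w^2=\prod_i(1+\theta_i^2)\le e^n$, event (i) contributes at most $m^{3/2}\tau^{-3}m^{-11}=m^{-1/2}$.
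- On (ii) but outside (i), we have $\Lambda_w\le m^{Cn}e^{-m^2/2}$.
- For (iii), use $H_w$ as a probability density, fix $j$, and condition on row $j$. Apply (13), with $\xi_4=\xi_5=\xi_6=0$, to the other rows having $y_i\in[1,2]$. Fourier inversion as in (17) bounds the conditional expectation of $m^{3/2}k_\tau(\sum_iX_i^-)$ by $C$. The event $|a_j^\top z_w|\le m^{-2}$ has probability at most $Cm^{-2}$ under this law. Summing over $j$ gives a contribution of at most $C/m$.

Thus $\mathbb EM_{\rm bad}\le Cm^{-1/2}$.

Now work on $\mathcal E$ and suppose that $w$ is not bad. Put $z^*=A^\dagger(y\odot\sigma(Az_w))$. Then
$$A^\top A(z^*-z_w)=A^\top\psi_w. \tag{22}$$
Hence $\|z^*-z_w\|\le2\tau$ and $\|A(z^*-z_w)\|\le3\tau\sqrt m<m^{-2}$. Since (iii) fails, $Az^*$ and $Az_w$ have the same nonzero signs. So $z^*$ satisfies (2). Its norm is close to $2/\pi$, and it is therefore one of the $N$ traps.

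It remains to bound the mass of the $w$ that lead to one given trap $z^*$. Let $w^*$ consist of the last $n-1$ coordinates of $z^*/r$. By (22), $\|A^\top\psi_w\|\ge m\|w-w^*\|/4$. Thus
$$\Lambda_w\le C^nm^{11+n/2}\tau^{-n}\exp\Big(-\frac{m^2\|w-w^*\|^2}{32\tau^2}\Big).$$
Every ball of radius $s$ has $\nu$-measure at most $(Cs)^{n-2}$. Integrating over $s$ bounds the $\nu$-integral of the exponential by $(C\tau\sqrt n/m)^{n-2}$. Each trap therefore accounts for mass at most $C^nm^{19}(n/m)^{n/2}$. ∎

## 8. Proof of Lemmas 3.5 and 3.6

**Proof of Lemma 3.5.** By Lemma 5.1 and a union bound over row sets, with probability at least $1-Ce^{-n}$ we have $\|A^\top A/m-I\|\le C\sqrt{n/m}\le1/4$ and
$$\|A_{\mathcal I}\|^2\le C\big(n+|\mathcal I|\log(em/|\mathcal I|)\big)\qquad\text{for all nonempty }\mathcal I. \tag{23}$$

*Proof of (6).* Put $V=\Phi-\mathbb E\Phi$. It suffices to consider unit vectors. For unit $z,z',p$ and $a\sim\mathcal N(0,I_n)$, let
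$$\xi=|a^\top x|\big(\sigma(a^\top z)-\sigma(a^\top z')\big)a^\top p.$$
The signs differ with probability at most $C\|z-z'\|$. This event is independent of the length of the projection of $a$ onto $\operatorname{span}(x,z,z',p)$. Hence
$$\mathbb E|\xi|^k\le k!\,C^k\|z-z'\|\qquad\text{for all }k\ge1.$$
In particular, $\mathbb E\Phi$ is $C$-Lipschitz on the sphere. Lemma 5.2 and a $1/2$-net of vectors $p$ give
$$\|V(z)-V(z')\|\le C\Big(\sqrt{\|z-z'\|\,t/m}+t/m\Big)$$
with probability at least $1-2\cdot5^ne^{-t}$. The same argument bounds $\|V(z)\|$, with $\|z-z'\|$ replaced by $1$.

Let $j_*$ be the least integer with $2^{-j_*}\le(n/m)^{3/2}$. For $0\le j\le j_*$, choose a $2^{-j}$-net $\mathcal N_j$ of the sphere with at most $(3\cdot2^j)^n$ points. For $j\ge1$, link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Taking $t=Cn(j+1)$ at level $j$ and summing along the links gives, with probability at least $1-Ce^{-n}$,
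$$\max_{z'\in\mathcal N_{j_*}}\|V(z')\|\le C\big(\sqrt{n/m}+j_*^2n/m\big)\le C\sqrt{n/m}.$$

A binomial tail bound shows, with the same probability, that every $z'\in\mathcal N_{j_*}$ has at most $Cj_*n$ indices with $|a_i^\top z'|\le n/m$. If $\|z-z'\|\le2^{-j_*}$, the number of other indices at which the signs differ is at most
$$(m/n)^2\|A(z-z')\|^2\le2n.$$
The set $\mathcal I$ of all sign differences therefore has size at most $Cj_*n$. By (23),
$$\|\Phi(z)-\Phi(z')\|\le2\|A_{\mathcal I}\|^2/m\le Cj_*^2n/m\le C\sqrt{n/m}.$$
Together with the Lipschitz bound for $\mathbb E\Phi$, this proves (6).

*Proof of (7).* We control sign changes near $x$, as in [2]. Let $\mathcal I=\{i:y_i\le|a_i^\top d|\}$. Formula (1) gives
$$\big\|\nabla f(x+d)-A^\top Ad/m\big\|\le2\|A_{\mathcal I}\|^2\|d\|/m.$$
Fix a small absolute $\kappa>0$. For large $m/n$, with probability at least $1-e^{-n}$, at most $\kappa m$ of the $y_i$ are below $\kappa$. If $\|d\|\le c_1:=\kappa^{3/2}$, then
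$$|\mathcal I|\le\kappa m+\|Ad\|^2/\kappa^2\le3\kappa m.$$
For small $\kappa$ and large $m/n$, (23) gives $\|A_{\mathcal I}\|^2\le m/8$. This proves (7). ∎

**Proof of Lemma 3.6.** We compare with dimension two. Fix $y$ and a nonconstant sign vector $s\in\{\pm1\}^m$. Put $v=y\odot s$ and $u=AA^\dagger v$. By (2), $s$ is the sign pattern of one of the traps being counted exactly when the event
$$E_s=\{\sigma(u)=s,\ \|u\|^2\le\|y\|^2/2\}$$
occurs. Constant sign vectors give $u=\pm y$ and are not counted.

Decompose $v=v_\parallel+v_\perp$ along $y$ and $y^\perp$. The column space of $A$ is the sum of $\mathbb Ry$ and a uniformly distributed $(n-1)$-dimensional subspace of $y^\perp$. Hence
$$u=v_\parallel+\beta v_\perp+\sqrt{\beta(1-\beta)}\,\|v_\perp\|\,\vartheta,$$
where $\beta\sim\mathrm{Beta}\big(\frac{n-1}2,\frac{m-n}2\big)$ and $\vartheta$ is independent of $\beta$ and uniform on the unit sphere of $\{y,v\}^\perp$.

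Only the law of $\beta$ depends on $n$. Its density relative to the case $n=2$ is
$$\frac{\Gamma(\frac12)\Gamma(\frac{m-2}2)}{\Gamma(\frac{n-1}2)\Gamma(\frac{m-n}2)}\Big(\frac\beta{1-\beta}\Big)^{(n-2)/2}.$$
On $E_s$ we have $\beta/(1-\beta)\le\|u\|^2/\|v-u\|^2\le1$, so this density is at most $(Cm/n)^{(n-2)/2}$.

A two-dimensional subspace of $\mathbb R^m$ meets at most $2m$ open orthants. Thus, when $n=2$, at most $2m$ of the events $E_s$ occur. Summing over $s$ completes the proof. ∎
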